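# Near-Optimal Unrolled Networks for Massive Access Must Encode Message Passing: Rigidity at Fixed Depth and Bounded Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unrolled networks for joint activity detection and channel estimation are trained on their output error. We show that this error alone determines what their hidden layers must contain. We consider Rayleigh fading, Gaussian noise, a fixed number of antennas and a growing number of devices with incoherent preambles, including Gaussian, binary and Zadoff–Chu preambles. The networks have fixed depth, linear width and bounded spectral norms. Their weights and Lipschitz activations are otherwise arbitrary. We prove that every iterate of Bayes-optimal orthogonal approximate message passing (OAMP) can be read linearly from the input and the corresponding initial layers. Asymptotically, the readout error is at most a constant times the network's excess mean squared error over the optimum for its depth. The constant does not depend on the width, the norm bound or the activations. For asymptotically optimal networks with one unit per device, we also identify the individual units and the weights between consecutive layers. Up to relabeling and rescaling, these weights have the coupled form of OAMP at every layer.

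## I. Introduction

Grant-free random access lets many sporadically active devices transmit without being scheduled. The base station (BS) must then find the active devices and estimate their channels from a superposition of non-orthogonal preambles. This joint activity detection and channel estimation (JADCE) task amounts to estimating a row-sparse matrix.

Algorithm unrolling [2] turns an iterative solver into a network with trainable weights. Shi, Choi, Shi and Zhou [1] applied it to JADCE through three networks, LISTA-GS, LISTA-GSCP and ALISTA-GS, which extend those of [3], [4]. They proved that if LISTA-GS, with bounded weights, recovers all noiseless sparse signals as its depth tends to infinity, then its weights approach the coupling relation $W_2=I-W_1S$. This is an interpretability theorem, since it infers the inside of a network from its accuracy. However, it constrains no particular layer, excludes noise and presupposes the architecture.

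There is evidence that much more is true. Borgerding, Schniter and Rangan [7] unrolled vector AMP, which in its Bayes-optimal form coincides with OAMP [5], [6]. They observed that training reproduced the matched algorithm. Karan et al. [8] proved that gradient descent learns the Bayes denoisers when the rest of AMP is built into the network. Message passing is also known to be optimal in related models, among first-order methods [9], [10] and low-degree polynomials [11]. These results, like the lower bounds for constant-depth networks in [12], do not say whether a general network could reach the same accuracy by a different computation.

Identifiability theory comes closest to that question. It recovers the parameters of certain networks from their exact input–output map [13], [14], or identifies a final representation up to a linear map [15]. We need a different kind of statement: one that covers every hidden layer, allows different architectures and tolerates a mean squared error that does not vanish with the dimension.

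### A. Contributions

All results concern the model of Section II, in the limit of many devices. The depth and the number of antennas are fixed, the width is linear and the spectral norms are bounded.

- **Hidden layers.** A near-optimal network linearly encodes all OAMP iterates. The error of a linear probe [16] is controlled by the excess risk (Theorem 1). The same holds for a deeper network that merely imitates the OAMP output.
- **Width.** An asymptotically optimal network needs, in every layer, asymptotically at least as many neurons as there are real unknowns (Corollary 1).
- **Units and weights.** With one unit per device, the units of an asymptotically optimal network can be matched to those of OAMP, and the weights between consecutive layers are coupled (Theorem 2). Networks of the same width that split real and imaginary parts, as those of [1] do, remain strictly suboptimal at every fixed depth (Corollary 2).

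The proof uses functions with small Hessians as approximate Gaussians, following Chatterjee [17] and the Malliavin–Stein method [18]. Decompositions of polynomials into nearly Gaussian pieces appear in [19]. The main new tool is that projection onto the span of a network's layers preserves this class of functions (Lemma 2).

### B. Organization and Notations

Section II gives the model and Section III states the results. Section IV proves Theorem 1, and Section V concludes. The remaining proofs are in the appendices.

*Notations:* $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. A sequence of matrices is *bounded* if its spectral norms are. The symbol $\nabla$ denotes a gradient or Jacobian. Positive constants $c,C$ are independent of $N$ and may change between lines.

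## II. System Model and Problem Formulation

### A. System Model

A BS with $M$ antennas serves $N$ devices with preambles of length $L\le N$. It receives
$$Y=SX^\natural+Z,\qquad S\in\mathbb C^{L\times N}.$$
The rows of $X^\natural$ are independent. Each is $\mathcal{CN}(0,I_M)$ with probability $p\in(0,1)$ and zero otherwise. The noise has independent $\mathcal{CN}(0,\sigma^2)$ entries with $\sigma>0$. We fix $p,M,\sigma$ and let $N\to\infty$.

Put $d=2M$. Listing real and imaginary parts row by row and multiplying by $\sqrt2$ gives
$$y=Ax^\natural+\sigma z_0,\qquad x^\natural_j\sim(1-p)\delta_0+p\,\mathcal N(0,I_d),\tag{1}$$
where $A$ is the real form of $S\otimes I_M$ and $z_0$ is standard Gaussian. We write $\mathrm{MSE}(h)=\mathbb E|h-x^\natural|^2/(Nd)$. The matrix $S$ is deterministic.

**Assumption 1.** We have $\|S\|\le\Lambda$. There is a probability measure $\mu$ on $[0,\Lambda^2]$, not a point mass, such that for every continuous $\varphi$,
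$$\Big\|\varphi(S^HS)-\Big(\int\varphi\,d\mu\Big)I\Big\|_{\max}\to0 .$$

This is a version without a rate of the condition in [20], and it is in force throughout. Appendix D verifies it for Zadoff–Chu, Gaussian, binary and ill-conditioned preambles with $L$ proportional to $N$.

### B. Problem Formulation

**Definition 1.** A *$(B,K)$-network* computes $h^0=y$ and
$$u^k=b^k+\sum_{i<k}W^{k,i}h^i,\qquad h^k=\phi^k(u^k),\qquad 1\le k\le K.\tag{2}$$
Here $u^k,h^k\in\mathbb R^{n_k}$ with $n_k\le BN$ and $n_K=Nd$, and $\|W^{k,i}\|\le B$. The coordinates of each layer are partitioned into *units* of size at most $B$. On each unit, $\phi^k$ acts by a separate $B$-Lipschitz map. All parameters may depend on $S$ in any way.

The networks of [1], with bounded weights, have this form with $2N$ units of size $M$ per layer. Our question is what a small value of $\mathrm{MSE}(h^K)$ implies about the hidden layers and the weights.

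### C. Prior Work

We recall OAMP [5], [6]. Let $\pi_\tau$ be the density of $x_j^\natural$ plus independent $\mathcal N(0,\tau I_d)$ noise. Let $J(\tau)=\mathbb E|\nabla\log\pi_\tau(r)|^2/d$ for $r\sim\pi_\tau$, and define
$$\eta_\tau(r)=r+\tau\nabla\log\pi_\tau(r),\qquad f_\tau(r)=r+J(\tau)^{-1}\nabla\log\pi_\tau(r).\tag{3}$$
The first map is the posterior mean. Put $\chi(v)=\int\lambda(\sigma^2+v\lambda)^{-1}\mu(d\lambda)$ and $v_0=p$, and let
$$\tau_{k}=\frac1{\chi(v_{k-1})}-v_{k-1},\qquad v_k=\frac1{J(\tau_k)}-\tau_k,\qquad m_k=\tau_k-\tau_k^2J(\tau_k).$$
Thus $m_k$ is the error of $\eta_{\tau_k}$ per coordinate. With $W_k=\chi(v_k)^{-1}A^T(\sigma^2I+v_kAA^T)^{-1}$ and $x^0=0$, OAMP computes
$$r^{k+1}=W_ky+(I-W_kA)x^k,\qquad x^{k}=f_{\tau_k}(r^k),\qquad \hat x^k=\eta_{\tau_k}(r^k),\tag{4}$$
applying the maps (3) device by device. This is a network with coupled weights.

We need two elementary facts. First, $f_\tau(r)=\varphi(|r|^2)r$, where $\varphi$ is smooth and nonconstant, and approaches a constant exponentially fast along with its derivatives. So $f_\tau$ has bounded first and second derivatives. For $r\sim\pi_\tau$ and unit vectors $\alpha,\alpha'$,
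$$\mathbb E\nabla f_\tau(r)=0,\qquad \mathbb E\big(\alpha^T\nabla f_\tau(r)\alpha'\big)^2\ge c.\tag{5}$$
The equality follows from $\mathbb E\nabla^2\log\pi_\tau=-JI$. For the inequality, suppose that $\varphi\,\alpha^T\alpha'+2\varphi'(\alpha^Tr)(\alpha'^Tr)$ vanishes identically. Taking $r\perp\alpha$ gives $\alpha^T\alpha'=0$, and then $\varphi'\equiv0$, a contradiction. Compactness gives the constant $c$.

Second, the function $1/\chi(v)-v$ has derivative
$$\beta(v)=\int\Big(\frac{\lambda}{\chi(v)(\sigma^2+v\lambda)}-1\Big)^2\mu(d\lambda)>0\qquad(v>-\sigma^2/\Lambda^2).\tag{6}$$
The identity $J'=-\mathbb E\|\nabla^2\log\pi_\tau\|_F^2/d$ [21] shows that $1/J(\tau)-\tau$ has derivative $\mathbb E\|\nabla f_\tau\|_F^2/d>0$. This function takes values in $(0,p)$, because $\eta_\tau$ has positive error and the Cramér–Rao inequality is strict for non-Gaussian laws. Hence
$$p=v_0>v_1>v_2>\dots>0.$$
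All $\tau_k$ lie in one compact subset of $(0,\infty)$, so the bounds above are uniform in $k$.

## III. Structure of Optimal Unrolled Networks

### A. Hidden Layers

We first fix the benchmark. The following statement is in the spirit of [9], [10], but allows arbitrary weights.

**Proposition 1.** *For fixed $B,K$, uniformly over all $(B,K)$-networks,*
$$\mathrm{MSE}(h^K)=m_K+\frac{\mathbb E|h^K-\hat x^K|^2}{Nd}+o(1).$$

So $m_K$ is the optimal error at depth $K$ once $B$ is large enough to include (4). For a random vector $F$, define the probe error
$$\mathrm{err}_R(F\mid l)=\min_{b,\ \|V_i\|\le R}\ \frac1{Nd}\,\mathbb E\Big|F-b-\sum_{i=0}^{l}V_ih^i\Big|^2 .$$

**Theorem 1 (Rigidity of hidden layers).** *There is a constant $C$, depending only on $p,M,\sigma,\mu,\Lambda$, with the following property. For all $B$, $K\le K'$ and $\varepsilon>0$, there are $R$ and $N_0$ such that the following hold for $N\ge N_0$ and $1\le k\le K$.*

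*(a) Every $(B,K)$-network satisfies*
$$\mathrm{err}_R(r^k\mid k-1)+\mathrm{err}_R(x^k\mid k)\le C^{K-k+1}\big(\mathrm{MSE}(h^K)-m_K\big)+\varepsilon .$$

*(b) Every $(B,K')$-network satisfies, with $l=K'-K+k$,*
$$\mathrm{err}_R(r^k\mid l-1)+\mathrm{err}_R(x^k\mid l)\le C^{K-k+1}\,\frac{\mathbb E|h^{K'}-\hat x^K|^2}{Nd}+\varepsilon .$$

No loss is placed on the hidden layers, and nothing is assumed about how the network was trained. By part (b), extra depth allows the iterates of (4) to be computed later, but none can be skipped.

**Corollary 1.** *There is a constant $C_K$, independent of $B$, such that uniformly over all $(B,K)$-networks,*
$$\min_k \frac{n_k}{Nd}\ge1-C_K\big(\mathrm{MSE}(h^K)-m_K\big)-o(1).$$

### B. Units and Weights

The networks of [1] have exactly the minimal width $Nd$. At this width we can identify individual units.

For random vectors, $F\simeq G$ means $\operatorname{tr}\operatorname{Cov}(F-G)=o(N)$. For matrices it means $\|F-G\|_F^2=o(N)$. A sequence of square matrices is *asymptotically invertible* if the limit superior of its fraction of singular values below $t$ tends to zero as $t\downarrow0$.

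**Theorem 2 (Rigidity of units and weights).** *Consider a sequence of $(B,K)$-networks in which every layer has width $Nd$ and all units have the same size $b\le d$. Suppose that $\mathrm{MSE}(h^K)\to m_K$. Then $b=d$. Along a subsequence there are bounded matrices $D_k,E_k,H_k$ such that*
$$u^k\simeq D_kr^k,\qquad h^k\simeq E_kx^k+H_kr^k\qquad(1\le k\le K),\tag{7}$$
$$W^{k+1,k}E_k\simeq D_{k+1}(I-W_kA)\qquad(1\le k<K).\tag{8}$$
*After one relabeling of the units of layer $k$, the matrices $D_k,E_k,H_k$ are block diagonal with $d\times d$ blocks. Both $D_k$ and $E_k$ are asymptotically invertible.*

Thus almost every unit serves one device. It receives that device's OAMP statistic and applies the OAMP nonlinearity, up to changes of basis and an affine term. Relation (8) is a finite-depth counterpart of the weight coupling in [1], [3].

**Corollary 2.** *For all $B,K$ there is $\varepsilon>0$ such that, for large $N$, every $(B,K)$-network with $2N$ units of size $M$ per layer has $\mathrm{MSE}(h^K)\ge m_K+\varepsilon$.*

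Otherwise Proposition 1 would give a sequence to which Theorem 2 applies with $b=M<d$. This confirms, in the present model, the suggestion in [1, Remark 1] that separating real and imaginary parts loses accuracy. Corollary 1 and Theorem 2 are proved in Appendix C.

## IV. Rigidity Analysis

The proof of Theorem 1 has four steps.

- **A. Limit spaces.** We represent the layers by subspaces of a Hilbert space.
- **B. Flat vectors.** We show that a layer responds only linearly to a Gaussian direction that is absent from its inputs.
- **C. The optimal output.** We prove Proposition 1.
- **D. From the output to the hidden layers.** The nonlinearity of $f_\tau$ forces each iterate to be present one layer earlier.

### A. Limit Spaces

*Gaussian coordinates.* Let $s=\sigma^2/(2\Lambda^2)$ and $\Sigma=\sigma^2I-sAA^T$. Splitting the noise in (1) gives
$$y=A\bar x+\Sigma^{1/2}z,\qquad \bar x=x^\natural+\sqrt s\,w,$$
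with $w,z$ independent standard Gaussian vectors. Each $\bar x_j$ is a mixture of two isotropic Gaussians with standard deviations $\sigma_1=\sqrt s$ and $\sigma_2=\sqrt{1+s}$.

Write $\bar x_j=\psi(\omega_j)$, where $\omega_j\sim\mathcal N(0,I_d)$ and $\psi$ is the increasing radial transport map. Its radial profile $q$ satisfies $\sigma_1t\le q(t)\le\sigma_2t$. Bounding the mixture density below by its wider component gives $q'\le(\sigma_2/p)(\sigma_2/\sigma_1)^{d-1}$. So $\psi$ is Lipschitz.

Every network is now a Lipschitz function of the standard Gaussian vector $\zeta=(\omega,z)$. Extend it by the layers
$$a^{-1}=\zeta,\qquad u^0=\omega,\quad a^0=\bar x,\qquad a^l=h^l\quad(l\ge1).$$
Each $u^l$ is a bounded affine function of $a^{-1},\dots,a^{l-1}$.

*Hilbert spaces.* Fix a sequence of networks with $N\to\infty$, and take all limits along a fixed free ultrafilter. For sequences of random vectors of length $O(N)$, and for sequences of matrices, put
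$$\langle F,G\rangle=\lim\frac{\operatorname{tr}\operatorname{Cov}(F,G)}{Nd},\qquad \langle V,W\rangle=\lim\frac{\operatorname{tr}VW^T}{Nd}.$$
Sequences at distance zero are identified, which gives the usual Hilbert ultraproducts. Call $F$ *regular* if it is a uniformly Lipschitz function of $\zeta$. Let $\mathbb H$ be the closure of the regular sequences and $\mathbb W$ the closure of the bounded matrix sequences. We use the same symbols for all dimensions.

A regular $F$ has bounded covariance by the Gaussian Poincaré inequality. Hence $W\mapsto WF$ is a bounded map from $\mathbb W$ to $\mathbb H$, with adjoint $G\mapsto\operatorname{Cov}(G,F)$. With the $V_i$ ranging over bounded sequences, define
$$\mathcal H_l=\overline{\Big\{\sum_{0\le i\le l}V_ih^i\Big\}},\qquad \mathcal G_l=\overline{\Big\{\sum_{-1\le i\le l}V_ia^i\Big\}}\supset\mathcal H_l .$$
The orthogonal projection $P_l$ onto $\mathcal G_l$ commutes with multiplication by bounded matrices.

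Call $W\in\mathbb W$ *light* if $\lim N^{-1}\sum_i\max_j W_{ij}^2=0$. Call it *sparse* if its entries are bounded and each row and column has a bounded number of nonzero entries. Light matrices form a closed subspace $\mathbb W_0$. Its orthogonal complement $\mathbb W_1$ is the closure of the sparse matrices. Indeed, sparse matrices are orthogonal to light ones. Conversely, the entries of a bounded matrix that exceed $t$ in modulus form a sparse matrix. As $t\downarrow0$, these matrices converge in $\mathbb W$ and leave a light remainder.

*Local laws.* Cut finitely many elements of $\mathbb H$ into a common number $\Theta(N)$ of blocks of fixed size. By default there is one block per device. For a uniformly random index $j$, the joint law of the centered $j$-th blocks is a random point of the Wasserstein space $\mathcal P_2$.

For regular sequences this point stays in a compact set, so it has a limit in distribution. The construction is Lipschitz from $\mathbb H$ to $\mathcal P_2(\mathcal P_2)$, so it extends to all of $\mathbb H$. A statement holds *locally* if it holds under almost every realization of the limiting law. Inner products in $\mathbb H$ are averages of local covariances. In particular, if $F\perp DG$ for all bounded block diagonal $D$, then $F$ and $G$ are locally uncorrelated. Bounded matrices and recentered activations attached to the blocks range over compact sets, so they can be included in the limit.

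### B. Flat Vectors

**Definition 2.** An element $Q\in\mathbb H$ is *flat* if it has a smooth representative with $\lim N^{-1}\sum_i\mathbb E\|\nabla^2Q_i\|^2=0$.

Flat elements form a subspace $\mathcal F$, which is closed by a diagonal argument. It contains $\mathcal G_{-1}$, is preserved by sparse matrices and does not depend on the network.

**Lemma 1.** *Let $l\ge-1$ and $Q\in\mathcal F$. Suppose that $\operatorname{Cov}(Q,u^i)$ is light for $0\le i\le l$.*

*(i) $\operatorname{Cov}(Q,a^i)$ is light for $0\le i\le l$.*

*(ii) Let $F\in\mathcal G_l+\mathcal F$. Locally, $Q$ is Gaussian and $F=HQ+F'$, where $H$ is the linear regression coefficient and $F'$ is independent of $Q$.*

*Proof.* See Appendix A. ∎

Taking $l=-1$ shows that finitely many flat vectors are locally jointly Gaussian.

**Lemma 2.** *For $l\ge0$, let $\mathcal L_lW=(1-P_{l-1})Wa^l$.*

*(i) $\mathcal L_l\mathbb W_0\subset\mathcal F$ and $\mathcal L_l\mathbb W_1\perp\mathcal F$.*

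*(ii) $P_l$ maps $\mathcal F$ into $\mathcal F$, and hence $\mathcal F^\perp$ into $\mathcal F^\perp$.*

*(iii) If $T\in\mathcal G_l$, $T\perp\mathcal F$, and $\Psi$ is bounded with $\|\Psi\|_{\max}\to0$, then $\Psi T\in\mathcal F$.*

*Proof.* See Appendix B. ∎

### C. The Optimal Output

Put $\bar v_k=v_k+s$, $\bar\tau_k=\tau_k-s$, $\beta_k=\beta(v_k)$ and $\kappa=\chi(-s)$. By (6), $\bar\tau_k>1/\kappa$. Define
$$\Psi_k=W_kA-I,\qquad \xi=A^T\Sigma^{-1/2}z,$$
$$e^k=\bar x-x^k,\qquad g^k=r^k-\bar x,\qquad \Delta^k=e^k/\bar v_k-\xi .$$
These vectors are regular, and they are centered because they are odd in $\zeta$. The matrix $\Psi_k$ is bounded and symmetric. By Assumption 1, the maximum entries of $\Psi_k$, $\Psi_k^2-\beta_kI$ and $\operatorname{Cov}(\xi)-\kappa I$ tend to zero. Since $\sigma^2I+v_kAA^T=\Sigma+\bar v_kAA^T$,
$$g^{k+1}=\Psi_ke^k+W_k\Sigma^{1/2}z=\bar\tau_{k+1}\xi+\bar v_k\Psi_k\Delta^k .\tag{9}$$

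**Lemma 3.** *For every $k\ge0$:*

*(i) $e^k-c_k\omega\perp\mathcal F$ for some scalar $c_k$.*

*(ii) $\Delta^k\perp\mathcal H_k$ for every sequence of networks.*

*(iii) If $k\ge1$, then $g^k$ is flat and $\operatorname{Cov}(g^k,\omega)=c_{k-1}\Psi_{k-1}$. Locally, $g^k\sim\mathcal N(0,\bar\tau_kI)$ is independent of $\omega$.*

*Proof.* For $k=0$, isotropy gives a scalar $c_0$ such that $\psi(\omega)-c_0\omega$ is uncorrelated with $\omega$. Locally, the conditional mean of a flat vector given $\omega$ is linear. This proves (i). Also $\operatorname{Cov}(y,\Delta^0)=A-A=0$, which proves (ii).

Assume the lemma for $k$, and omit the index $k+1$.

*Step 1: the local law.* Apply Lemma 2(iii) to the network (4). With (i) and (9), it shows that $g$ is flat. Moreover,
$$\operatorname{Cov}(g,\omega)=c_k\Psi_k,\qquad\operatorname{Cov}(g,\xi)=I+\Psi_k.$$
Define the flat vector
$$U=g/\bar\tau-\xi=(\bar v_k/\bar\tau)\Psi_k\Delta^k .$$
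By (ii), $U\perp\mathcal H_k$ for every network. Applied to (4), this gives $\operatorname{Cov}(U,r)=0$.

Locally, therefore, $(g,\xi)$ is Gaussian and independent of $\omega$, with $\operatorname{Cov}(g,\xi)=I$ and $\operatorname{Cov}(U,g)=0$. It follows that $\operatorname{Cov}(g)=\bar\tau I$, which proves (iii). The variables $\bar x,g,U$ are locally independent, and $\operatorname{Cov}(U)=\theta I$ with $\theta=\kappa-1/\bar\tau>0$.

Let $\ell=\nabla\log\pi_\tau(r)$. Locally $\mathbb E[g\mid r]=-\bar\tau\ell$, $\mathbb E[r\ell^T]=-I$ and $\mathbb E[\ell\ell^T]=JI$. Also $e=-g-\ell/J$ and $1/J=\bar\tau+\bar v$. Hence
$$\mathbb E[ge^T]=0,\qquad \mathbb E[\bar xe^T]=\bar vI,\qquad \Delta=U-\frac{g+\bar\tau\ell}{J\bar v\bar\tau}.\tag{10}$$
The first identity gives (i) as in the case $k=0$, now conditioning on $(\omega,g)$.

*Step 2: orthogonality.* Let $T$ be a bounded linear function of $h^0,\dots,h^{k+1}$. The matrix $\operatorname{Cov}(U,\omega)$ is light, and $\operatorname{Cov}(U,u^i)=0$ for $1\le i\le k+1$. By Lemma 1, locally
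$$\mathbb E[T\mid\bar x,g,U]=HU+t_0(\bar x,r).\tag{11}$$

We next use an exact Markov property. At finite $N$, $\operatorname{Cov}(\xi_j)=\kappa_jI$ for a scalar $\kappa_j$. Let $\varrho_j=\kappa_j\bar x_j+\xi_j$. Split $z$ along the range of the $j$-th block column of $\Sigma^{-1/2}A$. This shows that $y$ is a function of $\varrho_j$ and of variables independent of $(\bar x_j,\xi_j)$. So for bounded continuous $\varphi$, the conditional mean $\mathbb E[\varphi(\bar x_j)\mid\varrho_j,y]$ is a fixed bounded continuous function of $(\kappa_j,\varrho_j)$.

This property passes to the limit. Locally, $\bar x$ and $(r,T)$ are independent given
$$\varrho=\kappa\bar x+\xi=r/\bar\tau+\theta\bar x-U .$$
Thus (11) is a function of $(r,\varrho)$, and so is $t_0(\bar x,r)+\theta H\bar x$. The triple $(\bar x,r,\varrho)$ has an everywhere positive density, so the latter function depends on $r$ alone. We obtain
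$$\mathbb E[T\mid\bar x,g,U]=H(U-\theta\bar x)+t(r).\tag{12}$$
By (10), $\mathbb E[\Delta\mid r]=0$, $\mathbb E[U\Delta^T]=\theta I$ and $\mathbb E[\bar x\Delta^T]=I$. Therefore $\mathbb E[T\Delta^T]=0$ locally, which proves (ii). ∎

*Proof of Proposition 1.* Use (12) with $k+1=K$ and $T=h^K$. Lemma 1(i) gives $H=0$, so locally $\mathbb E[h^K\mid\bar x,r]=t(r)$. We have $\mathbb E[x^\natural\mid\zeta]=\eta_s(\bar x)$, and locally $\mathbb E[\eta_s(\bar x)\mid r]=\eta_{\tau_K}(r)$.

Hence the centered vector $x^\natural-\hat x^K$ is asymptotically orthogonal to both $h^K$ and $\hat x^K$, and $\mathrm{MSE}(\hat x^K)\to m_K$. Expanding the square gives the claim. It is uniform because the sequence of networks was arbitrary. ∎

### D. From the Output to the Hidden Layers

Distances in this subsection are taken in $\mathbb H$.

**Lemma 4.** *For $k,l\ge1$, with $C$ depending only on $p,M,\sigma,\mu,\Lambda$,*
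$$\operatorname{dist}(r^k,\mathcal G_{l-1})\le C\operatorname{dist}(x^k,\mathcal G_l+\mathcal F),\tag{13}$$
$$\operatorname{dist}(r^{k+1},\mathcal G_l)^2=\beta_k\operatorname{dist}(x^k,\mathcal G_l)^2 .\tag{14}$$
*For $l\ge0$ and every regular function $F$ of $y$,*
$$\operatorname{dist}(F,\mathcal H_l)\le C\operatorname{dist}(F,\mathcal G_l).\tag{15}$$

*Proof of (13).* Let $Q=(1-P_{l-1})r^k=(1-P_{l-1})g^k$. This is the part of $r^k$ that the earlier layers lack. It is flat by Lemma 2(ii), and it is uncorrelated with $u^0,\dots,u^l$.

Take any $T\in\mathcal G_l+\mathcal F$. By Lemma 1, locally
$$r^k=Q+r',\qquad T=HQ+T',$$
where $Q\sim\mathcal N(0,\Gamma)$ is independent of $(r',T')$. In particular, $\Gamma\preceq(p+\tau_k)I$. Write $f=f_{\tau_k}$ and define a test vector by
$$\Theta_i=\nabla f_i(r^k)^TQ-\operatorname{tr}\big(\Gamma\,\nabla^2f_i(r^k)\big),\qquad 1\le i\le d .$$
Then $\mathbb E|\Theta|^2\le C\operatorname{tr}\Gamma$. Gaussian integration by parts in $Q$ and (5) give
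$$\mathbb E\big[(f(r^k)-T)^T\Theta\big]=\mathbb E\operatorname{tr}\big[\nabla f\,\Gamma\,(\nabla f-H)^T\big]=\mathbb E\operatorname{tr}\big[\nabla f\,\Gamma\,\nabla f^T\big]\ge c\operatorname{tr}\Gamma .$$
By Cauchy–Schwarz, $\operatorname{tr}\Gamma\le C\,\mathbb E|f(r^k)-T|^2$. Averaging over the local laws proves (13).

*Proof of (14).* Let $\Phi=(1-P_l)x^k=-(1-P_l)(e^k-c_k\omega)$. Lemmas 2(ii) and 3(i) give $\Phi\perp\mathcal F$. On the other hand,
$$(\Psi_k^2-\beta_kI)\Phi=-(1-P_l)(\Psi_k^2-\beta_kI)(e^k-c_k\omega)$$
is flat. This follows from Lemma 2(iii) for the network (4) and Lemma 2(ii) for the given network. Hence $\|\Psi_k\Phi\|_{\mathbb H}^2=\beta_k\|\Phi\|_{\mathbb H}^2$. By (4), $(1-P_l)r^{k+1}=-\Psi_k\Phi$, which proves (14).

*Proof of (15).* Since $z=\Sigma^{-1/2}(y-A\bar x)$, the vectors $T+G$ are dense in $\mathcal G_l$, where $T\in\mathcal H_l$ is a function of $y$ and $G=V_1\omega+V_2\bar x$.

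Since $\Sigma\succeq sAA^T$, we can generate $y$ from $\bar x+\sqrt s\,w'$ and independent noise, with $w'$ standard Gaussian. Consider the finite-dimensional span of the coordinates of $\omega_j$ and $\bar x_j$. On this space,
$$\mathbb E\operatorname{Var}(\varphi\mid\bar x_j+\sqrt s\,w_j')\ge c\operatorname{Var}\varphi,$$
because the posterior of $\omega_j$ has a positive density.

Each coordinate of $G$ is a sum over $j$ of such functions. By independence, $\mathbb E\operatorname{tr}\operatorname{Cov}(G\mid y)\ge c\operatorname{tr}\operatorname{Cov}G$. As $F-T$ is a function of $y$, we get $\|G\|_{\mathbb H}\le C\|F-T-G\|_{\mathbb H}$. The triangle inequality gives (15). ∎

*Proof of Theorem 1.* Take a sequence of $(B,K')$-networks and let $\epsilon=\|h^{K'}-\hat x^K\|_{\mathbb H}$. By (3), with $\tau=\tau_K$,
$$\hat x^K=\tau J(\tau)\,x^K+(1-\tau J(\tau))\,r^K .$$
Since $r^K\in\mathcal G_0+\mathcal F$, it follows that $\operatorname{dist}(x^K,\mathcal G_{K'}+\mathcal F)\le C\epsilon$. By (13), $\operatorname{dist}(r^K,\mathcal G_{K'-1})\le C\epsilon$. The displayed identity then gives $\operatorname{dist}(x^K,\mathcal G_{K'})\le C\epsilon$.

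Now apply (14) and (13) alternately, and finally (15). With $l=K'-K+k$ and a larger $C$,
$$\operatorname{dist}(r^k,\mathcal H_{l-1})^2+\operatorname{dist}(x^k,\mathcal H_l)^2\le C^{K-k+1}\epsilon^2.\tag{16}$$
If (b) failed, there would be counterexamples with $N\to\infty$ and $R\to\infty$. They would contradict (16), because bounded probes are dense in each $\mathcal H_l$. Part (a) follows from (b) with $K'=K$ and Proposition 1. ∎

## V. Conclusions

For JADCE with incoherent preambles, the output error of a fixed-depth network with linear width and bounded norms controls how well its hidden layers encode OAMP. With one unit per device, asymptotic optimality also forces the units and the coupled weights of OAMP, up to the stated symmetries. The results describe networks that are nearly optimal and do not assert that training finds them. The proof gives no rate in $N$, and it leaves open the cases of growing depth, norms or number of antennas.

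## Appendix A: Proof of Lemma 1

We use the Gaussian Poincaré inequalities $\operatorname{Var}G\le\mathbb E|\nabla G|^2$ and $\mathbb E|G-\mathbb EG|\le C\,\mathbb E|\nabla G|$.

*A bound on the largest coordinate.* Let $F(\zeta)$ be weakly differentiable with $|F|\le\rho$ and $\mathbb E\|\nabla F\|^2=\gamma^2$. Then
$$\mathbb E|F|_\infty^2\le12\big(|\mathbb EF|_\infty^2+\gamma^2+\rho\gamma\big).\tag{17}$$
To prove this, assume $\gamma>0$. Put $t=|\mathbb EF|_\infty+\sqrt2\gamma+\sqrt{\rho\gamma}$ and $G_i=(|F_i|-t)_+$. Chebyshev's inequality gives $\mathbb P(G_i>0)\le1/2$, so
$$\mathbb EG_i^2\le2\operatorname{Var}G_i\le2\,\mathbb E\big[\|\nabla F\|^2\,1\{|F_i|>t\}\big].$$
At most $\rho^2/t^2$ coordinates exceed $t$, so $\sum_i\mathbb EG_i^2\le2\rho\gamma$. Now use $|F|_\infty^2\le2t^2+2\sum_iG_i^2$.

*Smoothing.* Convolving each unit with a mollifier of radius $\epsilon$ preserves its Lipschitz bound. It changes the unit by at most $C\epsilon$ and gives second derivatives of size at most $C/\epsilon$.

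*Vector fields.* Take a centered smooth representative of $Q$ as in Definition 2. Put $\rho_i^2=\operatorname{Var}Q_i$ and $\gamma_i^2=\mathbb E\|\nabla^2Q_i\|^2$. With $\zeta'$ an independent copy of $\zeta$, let
$$V_i^\circ(\zeta)=\int_0^1\mathbb E_{\zeta'}\nabla Q_i\big(t\zeta+\sqrt{1-t^2}\,\zeta'\big)\,dt .$$
The Gaussian covariance identity [17], [18] states that $\operatorname{Cov}(Q_i,G)=\mathbb E[\nabla G^TV_i^\circ]$. The Hermite expansion gives $\mathbb E|V_i^\circ|^2\le\rho_i^2$, and Jensen's inequality gives $\mathbb E\|\nabla V_i^\circ\|^2\le\gamma_i^2$.

Let $V_i$ be the projection of $V_i^\circ$ onto the ball of radius $\rho_i$. Then $\mathbb E\|\nabla V_i\|^2\le\gamma_i^2$ and $\mathbb E|V_i-V_i^\circ|^2\le\operatorname{Var}|V_i^\circ|\le\gamma_i^2$. Write $\partial_iG$ for the derivative of $G$ along $V_i$, and $\mathrm{Av}$ for $\lim N^{-1}\sum_i\mathbb E$.

*Proof of (i).* For $m\le l$ we construct smooth regular vectors $\tilde a^m$ with
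$$\lim N^{-1}\mathbb E|\tilde a^m-a^m|^2=0,\qquad \mathrm{Av}\|\nabla\partial_i\tilde a^m\|^2=0 .\tag{18}$$
Start with $\tilde a^{-1}=\zeta$. For $m\ge0$, compute $\tilde u^m$ from the earlier $\tilde a$'s using the network's weights. Then $|\partial_i\tilde u^m|\le C\rho_i$ and $\mathrm{Av}\|\nabla\partial_i\tilde u^m\|^2=0$.

The mean of $\partial_i\tilde u^m$ is within $C\gamma_i$ of the $i$-th row of $\operatorname{Cov}(Q,\tilde u^m)$, which is light. By (17) and Cauchy–Schwarz,
$$\alpha_N:=N^{-1}\sum_i\mathbb E|\partial_i\tilde u^m|_\infty^2\to0 .$$
Smooth the units of layer $m$ at radius $\epsilon_N=\alpha_N^{1/4}+1/N$, and apply them to $\tilde u^m$ to obtain $\tilde a^m$. Because the units have bounded size,
$$|\partial_i\tilde a^m|_\infty\le C|\partial_i\tilde u^m|_\infty,\qquad \|\nabla\partial_i\tilde a^m\|\le C\epsilon_N^{-1}|\partial_i\tilde u^m|_\infty+C\|\nabla\partial_i\tilde u^m\| .$$
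The second bound completes (18). The first bound and the covariance identity give (i).

*Proof of (ii).* First let $F$ be a bounded linear function of $\tilde a^{-1},\dots,\tilde a^l$ plus a flat vector $G$ with $\mathrm{Av}|\nabla G_i|^2<\infty$. Let $j$ be the block containing coordinate $i$. By (18), the product rule and Cauchy–Schwarz, $\mathrm{Av}\|\nabla\partial_iF_j\|=0$. Hence
$$\mathrm{Av}\,|\partial_iF_j-\operatorname{Cov}(F_j,Q_i)|=0.$$
The covariance identity now shows that locally, for all $t$,
$$\mathbb E\big[Qe^{\mathrm i t^TF}\big]=\mathrm i\operatorname{Cov}(Q,F)\,t\ \mathbb Ee^{\mathrm i t^TF}.\tag{19}$$

Such $F$ are dense in $\mathcal G_l+\mathcal F$. Indeed, the Ornstein–Uhlenbeck semigroup preserves flatness and makes $\mathrm{Av}|\nabla G_i|^2$ finite. It converges to the identity on regular sequences, and hence on $\mathbb H$. So (19) holds for all $F\in\mathcal G_l+\mathcal F$.

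Apply (19) to the pair $(Q,F)$, and let $F'=F-HQ$ be locally uncorrelated with $Q$. The characteristic function $\varphi(t,t')$ of $(Q,F')$ satisfies $\nabla_t\varphi=-\operatorname{Cov}(Q)\,t\,\varphi$. Therefore $\varphi(t,t')=e^{-t^T\operatorname{Cov}(Q)t/2}\varphi(0,t')$. ∎

## Appendix B: Proof of Lemma 2

We have $P_{-1}\mathcal F\subset\mathcal G_{-1}\subset\mathcal F$. Assume inductively that $P_{l-1}\mathcal F\subset\mathcal F$.

*Light matrices.* Smooth all units at a fixed radius $\epsilon$, and mark the resulting network by tildes. Let $\bar W^{n,m}$ be the weight from $a^m$ to $u^n$. For a vector $w$, set $\lambda^l=w$ and define, for $m=l-1,\dots,0$,
$$\lambda^m=\sum_{m<n\le l}(\bar W^{n,m})^T\,\nabla\tilde\phi^n(\tilde u^n)^T\lambda^n-O_m^Tw .$$
Choose the deterministic matrix $O_m$ so that $\mathbb E\lambda^m=0$ for all $w$. Then $\|O_m\|\le C$ and $|\lambda^m|\le C|w|$, with $C$ independent of $\epsilon$.

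The $\lambda^m$ are the backpropagated gradients of the scalar $T=w^T(\tilde a^l-\sum_{0\le m<l}O_m\tilde a^m)$. The chain rule gives
$$\nabla^2T=\sum_m(\nabla\tilde u^m)^T\,\Xi_m\,\nabla\tilde u^m,$$
where $\Xi_m$ is the block diagonal Hessian of $(\lambda^m)^T\tilde\phi^m(\cdot)$ at $\tilde u^m$. Consequently,
$$\|\nabla^2T\|\le C_\epsilon\sum_m|\lambda^m|_\infty,\qquad \|\nabla\lambda^m\|\le C_\epsilon\sum_{n>m}\big(|\lambda^n|_\infty+\|\nabla\lambda^n\|\big).$$

Let $w$ run over the rows of a light matrix $W$. Descending induction on $m$, using (17), shows that $|\lambda^m|_\infty^2$ and $\|\nabla\lambda^m\|^2$ have vanishing averages. Hence $W(\tilde a^l-\sum_mO_m\tilde a^m)$ is flat.

As $\epsilon\to0$, its distance to $W(a^l-\sum_mO_ma^m)$ tends to zero. For bounded $W$ this is immediate. For general $W\in\mathbb W$ it follows by approximation, since all vectors involved are Lipschitz uniformly in $\epsilon$. Applying $1-P_{l-1}$ and using that $\mathcal F$ is closed gives $\mathcal L_lW\in\mathcal F$.

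*The complement.* Let $G\in\mathcal F$ and $Q=(1-P_{l-1})G$. Then $Q$ is flat and uncorrelated with $u^0,\dots,u^l$. By Lemma 1(i), $\mathcal L_l^*G=\operatorname{Cov}(Q,a^l)$ is light. Thus $\mathcal L_l\mathbb W_1\perp\mathcal F$, which completes (i).

We now have the orthogonal decomposition
$$\mathcal G_l=\mathcal G_{l-1}\oplus\overline{\mathcal L_l\mathbb W_0}\oplus\overline{\mathcal L_l\mathbb W_1}.$$
The second summand lies in $\mathcal F$ and the third in $\mathcal F^\perp$. This proves (ii) and closes the induction.

It also shows that every $T\in\mathcal G_l\cap\mathcal F^\perp$ is a limit of sums of terms $\mathcal L_mW$ with $W$ sparse. For such $W$, the matrix $\Psi W$ is light. So $\Psi\mathcal L_mW=\mathcal L_m(\Psi W)$ is flat, which proves (iii). ∎

## Appendix C: Proofs of Corollary 1 and Theorem 2

*Covariances.* We first show that, in $\mathbb W$,
$$\operatorname{Cov}(e^l,e^k)=\bar v_kI\quad(l\le k),\qquad \operatorname{Cov}(x^k,\Delta^{k-1})=\delta_kI,\tag{20}$$
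where $\delta_k=1-\bar v_k/\bar v_{k-1}>0$.

For $l=0$ we must show that $\langle W\bar x,e^k\rangle=\bar v_k\langle W,I\rangle$. If $W$ is light, then $W\bar x$ is flat by Lemma 2(i). By Lemma 3(i), the left side equals $c_kc_0\langle W,I\rangle$, and both sides vanish. If $W$ is sparse, block $j$ of $W\bar x$ involves boundedly many $\omega_i$ with $i\ne j$. By Lemma 3(iii) and joint Gaussianity, these are locally independent of $(\omega_j,g^k_j)$. The claim then follows from (10).

Next, $\operatorname{Cov}(x^l,z)=0$ by Lemma 3(i). Lemma 3(ii) then gives $\operatorname{Cov}(x^l,e^k)=0$ for $l\le k$. Both identities in (20) follow.

*Proof of Corollary 1.* Let $T=\sum_{i\le k}V_ih^i$. By Lemma 3(ii), $\operatorname{Cov}(T,\Delta^{k-1})=V_k\operatorname{Cov}(h^k,\Delta^{k-1})$ in $\mathbb W$, and this matrix has rank at most $n_k$. By (20), it is within $C_k\|x^k-T\|_{\mathbb H}$ of $\delta_kI$. Hence
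$$\delta_k^2\Big(1-\lim \frac{n_k}{Nd}\Big)\le C_k^2\operatorname{dist}(x^k,\mathcal H_k)^2.$$
Now use (16) and Proposition 1. ∎

*Proof of Theorem 2.* By (16) and Proposition 1, $x^k\in\mathcal H_k$ for all $k\le K$. Assume inductively that $\mathcal H_{k-1}$ is the same space for the given network and for (4). This holds for $k=1$.

*Step 1: layer $k$ contains nothing else.* By (20),
$$\operatorname{dist}(Wx^k,\mathcal H_{k-1})\ge c\|W\|_{\mathbb W}.\tag{21}$$
So $\mathbb Wx^k+\mathcal H_{k-1}$ is closed. Write $h^k=Ex^k+T+\Phi$, with $T\in\mathcal H_{k-1}$ and $\Phi$ orthogonal to that space. Choose bounded square matrices $V_m$ with $\operatorname{dist}(x^k-V_mh^k,\mathcal H_{k-1})\to0$. Then $V_mE\to I$ and $V_m\Phi\to0$.

Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $V_m$ with singular values below $t$. They have equal rank, so
$$\|\Pi'\|_{\mathbb W}=\|\Pi\|_{\mathbb W}\le\|I-V_mE\|_{\mathbb W}+t\|E\|_{\mathbb W}.$$
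Also $\|\Pi'\Phi\|_{\mathbb H}\le\|\Pi'h^k\|_{\mathbb H}\le C\|\Pi'\|_{\mathbb W}$. Therefore
$$\|\Phi\|_{\mathbb H}\le t^{-1}\|V_m\Phi\|_{\mathbb H}+C\|\Pi'\|_{\mathbb W}.$$
Letting $m\to\infty$ and then $t\to0$ gives $\Phi=0$. This advances the induction. It also shows that $E=\operatorname{Cov}(h^k,\Delta^{k-1})/\delta_k$ is bounded. Since $V_mE\to I$, the matrix $E$ is asymptotically invertible.

Let $E^0$ be the light component of $E$. Lemma 2(i) for the given network shows that $(1-P_{k-1})h^k\perp\mathcal F$. The same lemma for (4) then forces $E^0x^k\in\mathcal G_{k-1}$. By (15), which extends to $E^0x^k$ by continuity, and by (21), $E^0=0$. So $E\in\mathbb W_1$.

*Step 2: each unit serves one device.* Define
$$\Omega=\xi\quad(k=1),\qquad \Omega=-\frac{\Psi_{k-1}\Delta^{k-2}}{\delta_{k-1}\beta_{k-1}}\quad(k\ge2).$$
This vector is flat. It satisfies the hypothesis of Lemma 1 with $l=k-1$, as do its images under sparse matrices. By (4) and (20), $\operatorname{Cov}(r^k,\Omega)$ equals $I+\Psi_0$ or $\Psi_{k-1}^2/\beta_{k-1}$. In both cases it is $I$ plus a matrix with vanishing entries.

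By (9) and (20), $\operatorname{Cov}(g^k)$ is a continuous function of $A^TA$. Together with Lemma 3(iii), this shows that distinct blocks of $r^k$ are locally independent.

Choose a sparse $E'$ with $\|E-E'\|_{\mathbb W}\le\epsilon$. Split it into blocks $E'_{aj}$, indexed by units $a$ and devices $j$. For a unit with at least two nonzero blocks, let $j,j'$ index the largest and second largest in Frobenius norm. Since $b<2d$, there is a unit vector $(\alpha,\alpha')\in\mathbb R^{2d}$ such that
$$Q_a=\alpha^T\Omega_j+\alpha'^T\Omega_{j'}$$
is uncorrelated with $u_a^k$. Put $Q_a=0$ for the other units.

Take local laws over units. By Lemma 1, $Q_a$ is Gaussian, and it enters $u_a^k$, $T_a$ and the $r_i^k$ linearly. Its coefficient in $u_a^k$ is zero. Its covariances with $r_j^k$ and $r_{j'}^k$ are $\alpha$ and $\alpha'$, and those with the other blocks vanish. With $f=f_{\tau_k}$, put
$$\Phi_a=\sum_iE'_{ai}f(r_i^k)+T_a-\phi_a(u_a^k),\qquad \vartheta(r^k_j)=E'_{aj}\nabla f(r_j^k)\alpha .$$
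Integration by parts in $Q_a$, the independence of the blocks and (5) give
$$\mathbb E\big[\Phi_a^T(Q_a\vartheta-\nabla\vartheta\,\alpha)\big]=\mathbb E|\vartheta|^2\ge c\|E'_{aj}\|_F^2|\alpha|^2 .$$
The test vector has $L^2$ norm at most $C\|E'_{aj}\|_F|\alpha|$. Hence $\mathbb E|\Phi_a|^2\ge c\|E'_{aj}\|_F^2|\alpha|^2$. The same holds with $j',\alpha'$, so $\mathbb E|\Phi_a|^2\ge c\|E'_{aj'}\|_F^2$.

The vector $(\Phi_a)$ equals $(E'-E)x^k$ and has norm at most $C\epsilon$. Let $\epsilon\to0$. It follows that deleting the largest block of each unit from $E$ leaves a light matrix. This matrix is also a limit of sparse matrices, so it is zero.

If $b<d$, the same argument works with $\alpha'=0$ for every unit with a nonzero block. It gives $E=0$, contradicting invertibility. So $b=d$, and each unit has a single block. By invertibility, these blocks cover all but $o(N)$ devices. After changing $o(N)$ blocks and relabeling the units, $E$ is block diagonal with locally invertible blocks.

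*Step 3: the input of a unit.* Apply Lemma 1 to $\Omega$, whose local covariance with $r=r^k$ is $I$. Locally there is a nondegenerate Gaussian vector $Q$, a linear image of $\Omega$, such that
$$r=Q+r',\qquad u=DQ+u',\qquad T=HQ+T',$$
with $Q$ independent of $(r',u',T')$. By continuity, almost surely
$$\phi(Dq+u')=Ef(q+r')+Hq+T'\qquad\text{for all }q\in\mathbb R^d .$$
If $Dq_0=0$ for some $q_0\ne0$, then $\nabla f\,q_0$ is constant, contrary to (5). So $D$ is invertible, and for all $w\in\mathbb R^d$,
$$\phi(w)=Ef(D^{-1}w+\rho)+HD^{-1}w+\rho',$$
where $\rho=r-D^{-1}u$ and $\rho'=T-HD^{-1}u$.

The left side does not depend on $(\rho,\rho')$. The function $\nabla f$ is nonconstant and has a limit at infinity, so it has no nonzero period. Hence $\rho$ is almost surely constant, and then so is $\rho'$. Both are centered, so $u=Dr$ and $T=Hr$ locally.

Define $D_k$ and $H_k$ by the diagonal blocks of $\operatorname{Cov}(u^k,r^k)/(p+\tau_k)$ and $\operatorname{Cov}(T,r^k)/(p+\tau_k)$, and put $E_k=E$. These matrices are bounded and satisfy (7), and $D_k$ is asymptotically invertible.

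*Step 4: the weights.* Compute $\operatorname{Cov}(u^{k+1},\Delta^{k-1})$ in two ways, using (20) and Lemma 3(ii). From (2) it equals $\delta_kW^{k+1,k}E_k$. From (7) and (4) it equals $\delta_kD_{k+1}(I-W_kA)$. This proves (8).

The conclusions involve only countably many limits along the ultrafilter, so they hold along a subsequence. ∎

## Appendix D: Preambles Satisfying Assumption 1

Let $L/N$ converge to a number in $(0,1)$.

*Tight frames.* Suppose that $S$ has unit-norm columns and $SS^H=(N/L)I$. Then
$$\varphi(S^HS)=\varphi(0)I+\tfrac LN\big(\varphi(N/L)-\varphi(0)\big)S^HS.$$
So Assumption 1 holds whenever the mutual coherence tends to zero. An example is the set of all cyclic shifts of a fixed number, at least two, of Zadoff–Chu sequences with distinct roots and odd prime length. It is a union of orthonormal bases with coherence $L^{-1/2}$.

*Gaussian and binary matrices.* Let the entries be independent and either $\mathcal{CN}(0,1/L)$ or uniform on $\{\pm L^{-1/2}\}$. Then $\|S\|$ is almost surely bounded. By density, it suffices to treat $\varphi(\lambda)=\lambda/(t+\lambda)$ for rational $t>0$. Let $\mathbf s_i$ be the columns and $G_i=(tI+SS^H-\mathbf s_i\mathbf s_i^H)^{-1}$. Then
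$$\varphi(S^HS)_{ij}=\frac{\mathbf s_i^HG_i\mathbf s_j}{1+\mathbf s_i^HG_i\mathbf s_i}.$$
Subgaussian tails show that the off-diagonal entries vanish uniformly. The Hanson–Wright inequality shows that the diagonal entries are uniformly close to each other. Their average converges by the Marchenko–Pastur law. So Assumption 1 holds almost surely. Normalizing the columns changes $S$ by $o(1)$ in spectral norm and preserves the assumption.

*Ill-conditioned matrices.* Let the right singular vectors of $S$ be Haar distributed. Let the eigenvalues of $S^HS$ be deterministic and bounded, with a limiting law that is not a point mass. Concentration on the unitary group gives Assumption 1 almost surely. No lower bound on the singular values is needed.
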